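# An elementary proof of the global convergence of the proximal gradient method for Tikhonov regularized correction of absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Han proved that the proximal gradient method (PGM) for the Tikhonov regularized correction of absolute value equations generates a sequence of finite length that converges to a critical point. Their proof rests on the Kurdyka-Łojasiewicz (KŁ) theorem for nonsmooth semi-algebraic functions. We give a short proof that needs only calculus and the diagonalization of a symmetric matrix. The setting is theirs: the regularization parameter is positive, the subproblems are solved exactly, and the proximity parameters are bounded and at least $2\lambda_{\max}(A^TA)$, where $A$ is the coefficient matrix. In this setting the proof also gives the rates $O(k^{-2})$ for the function values and $O(k^{-1/2})$ for the iterates, and an example attains both.

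**Keywords** Absolute value equation, Tikhonov regularization, Fractional programming, Proximal gradient method, Global convergence.

**Mathematics Subject Classifications (2020)** 90C26, 90C30, 90C32

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the system of absolute value equations (AVE) is

$$Ax-|x|=b, \tag{1.1}$$

with $|x|$ taken entrywise. Its solvability and its connection with linear complementarity problems were studied in [17], and [13] surveys the subject.

When (1.1) has no solution, one may look for a small change of the data that restores solvability. Corrections of $b$ were considered in [15], and [16] corrected both $A$ and $b$ with a Tikhonov term controlling the size of $x$. Eliminating the corrections from the latter model leaves

$$\min_x F(x):=\frac{\|Ax-|x|-b\|^2}{1+\|x\|^2}+\lambda\|x\|^2,\qquad \lambda>0. \tag{1.2}$$

In [12], this problem was treated by a Newton-type method based on Dinkelbach's parametrization [10]. Chen and Han [9] applied the proximal gradient method (PGM) to it. Their main result [9, Theorem 3.2] states that the iterates have finite length and converge to a critical point of $F$.

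To our knowledge, the existing proofs of this kind of result for fractional programs all pass through the Kurdyka-Łojasiewicz (KŁ) property [6, 7, 9, 21]. One bounds a limiting subgradient by nonsmooth calculus and invokes the theorem that semi-algebraic functions have the KŁ property [4]. One then applies an abstract convergence theorem [3], or reproves it from the uniformized KŁ property [5], as in [9]. The main difficulty lies in the cited KŁ theorem, whose proof uses stratification theory.

This paper proves the theorem of Chen and Han without any of these results. Once the signs of the entries of $x$ are fixed, Dinkelbach's function for (1.2) is a quadratic plus $\lambda\|x\|^4$. For such a polynomial, the gradient inequality we need follows from a second-order expansion in one scalar variable. Applying it along a single subsequence shows that the step lengths are dominated by a telescoping series. The proof covers every $A$ and $b$, whether or not (1.1) is solvable. Like [9, Theorem 3.2], it concerns PGM with exact subproblem solutions and no extrapolation.

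The closest work on the gradient inequality concerns quadratics on spheres and balls, where the exponent $3/4$ was obtained in [11, 14]. Recently, [8] extended it to piecewise linear-quadratic functions on the sphere by restricting them to cells of constant sign, a device we also use. Quadratics on general quadrics were treated at global minimizers in [19]. Our Lemma 2.1 is a form of the spherical inequality in stereographic coordinates, so we do not claim the inequality itself as new. Our contribution is its short direct proof and the self-contained convergence argument built on it.

Several other ideas are borrowed. The expansion in Lemma 2.1 is that of the secular equation of trust-region methods [18]. Passing from a ratio to Dinkelbach's function in order to compute an exponent appears in [20, 22]. The telescoping step and the derivation of rates go back to Łojasiewicz; see [1, 2].

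Section 2 fixes the notation and proves the gradient inequality. Section 3 states the algorithm and establishes its global convergence and convergence rate. Section 4 concludes.

## 2 Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The orthogonal projection onto a subspace $V$ is $P_V$. The gradient of a function defined on $V$ is taken within $V$. Constants implied by $O(\cdot)$ do not depend on the running index.

### 2.1 Single-ratio fractional optimization problem

Following [9], we write $F=(f+h)/g$, where

$$g(x)=1+\|x\|^2,\qquad h(x)=\|Ax-b\|^2,\qquad f(x)=-2\langle Ax-b,|x|\rangle+\|x\|^2+\lambda\|x\|^2g(x),$$

and we fix $L\ge 2\lambda_{\max}(A^TA)$. The numerator is

$$N(x):=f(x)+h(x)=\|Ax-|x|-b\|^2+\lambda\|x\|^2+\lambda\|x\|^4. \tag{2.1}$$

The formula for $f$ printed in [9] has an additional constant $\|b\|^2$, which we omit so that $N/g$ equals (1.2). Keeping it would not affect the convergence proof.

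The Fréchet subdifferential $\widehat\partial f(x)$ consists of the vectors $v$ such that $f(y)\ge f(x)+\langle v,y-x\rangle-o(\|y-x\|)$ as $y\to x$. The limiting subdifferential $\partial f(x)$ consists of the limits of vectors $v^j\in\widehat\partial f(y^j)$ with $y^j\to x$ and $f(y^j)\to f(x)$. We use only the obvious inclusion $\widehat\partial f(x)\subseteq\partial f(x)$.

**Definition 2.1 ([9] Critical point)** *A point $x^*$ is critical for (1.2) if*

$$0\in\partial f(x^*)+\nabla h(x^*)-F(x^*)\nabla g(x^*).$$

In [9] this condition is also written as $0\in\partial F(x^*)$. We will verify both forms directly.

### 2.2 A gradient inequality

**Lemma 2.1** *Let $V$ be a subspace of $\mathbb R^n$, and let $\Phi(x)=q(x)+\lambda\|x\|^4$ on $V$, where $q$ is a polynomial of degree at most two and $\lambda>0$. If $\Phi(a)=0$ and $\nabla\Phi(a)=0$, then*

$$\Phi(x)=O\big(\|\nabla\Phi(x)\|^{4/3}\big)\quad\text{as } x\to a .$$

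*Proof* After multiplying $\Phi$ by a positive constant, we may take $\lambda=1/4$. Put

$$u=x-a,\qquad s=\|x\|^2-\|a\|^2,\qquad w=\nabla\Phi(x).$$

The polynomial $\Phi-s^2/4$ has degree at most two, and it vanishes at $a$ together with its gradient. Hence, in suitable orthonormal coordinates on $V$,

$$\Phi(x)=\frac12\sum_i\mu_iu_i^2+\frac{s^2}{4},\qquad w_i=\mu_iu_i+sx_i . \tag{2.2}$$

Suppose the lemma is false. Then there is a sequence of points $x\to a$ along which

$$\Phi(x)\neq0\quad\text{and}\quad\|w\|^{4/3}=o(|\Phi(x)|). \tag{2.3}$$

All estimates below refer to the tail of this sequence, on which $u$, $s$ and $w$ tend to zero.

Let $I=\{i\mid\mu_i\ne0\}$. For $i\in I$, (2.2) reads $(\mu_i+s)x_i=\mu_ia_i+w_i$, so

$$x_i=\frac{a_i}{1+s/\mu_i}+O(\|w\|),\qquad u_i=O(|s|+\|w\|). \tag{2.4}$$

Thus $\Phi(x)=O(s^2+\|w\|^2)$. In view of (2.3), this forces $s\ne0$ and $\|w\|=o(|s|^{3/2})$.

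For $i\notin I$, we then have $x_i=w_i/s=o(|s|^{1/2})$. Hence $a_i=0$ for these $i$, and

$$r:=\sum_{i\notin I}u_i^2=\sum_{i\notin I}x_i^2=o(|s|).$$

Insert (2.4) into $s=\sum_{i\in I}(x_i^2-a_i^2)+r$ and expand in $s$:

$$s=-2s\sum_{i\in I}\frac{a_i^2}{\mu_i}+3s^2\sum_{i\in I}\frac{a_i^2}{\mu_i^2}+r+O(|s|^3+\|w\|). \tag{2.5}$$

Dividing by $s$ and passing to the limit gives $-2\sum_{i\in I}a_i^2/\mu_i=1$. So the terms linear in $s$ cancel in (2.5). Moreover, some $a_i$ with $i\in I$ is nonzero, so the coefficient of $s^2$ is positive and this term absorbs $O(|s|^3)$. Since $r\ge0$, we obtain $s^2+r=O(\|w\|)$. Together with (2.4), this gives $\|u\|^2=O(\|w\|)$.

Finally, Taylor's formula gives $\Phi(x)=\frac12\langle\nabla^2\Phi(a)u,u\rangle+O(\|u\|^3)$ and $w=\nabla^2\Phi(a)u+O(\|u\|^2)$. Therefore

$$\Phi(x)=\tfrac12\langle w,u\rangle+O(\|u\|^3)=O(\|w\|^{3/2}),$$

which contradicts (2.3). ∎

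## 3 PGM and convergence analysis

We recall Algorithm 1 of [9]. The stopping test is left out, since the theorem concerns the infinite sequence.

> **Algorithm 1: PGM for problem (1.2).**
>
> **Input:** $x^0\in\mathbb R^n$ and a sequence $\{\eta_k\}$ with $L\le\eta_k\le\overline\eta$.
>
> For $k=0,1,\dots$, set $\alpha^k=F(x^k)$ and choose
>
> $$x^{k+1}\in\arg\min_{x\in\mathbb R^n}\Big\{f(x)+\langle\nabla h(x^k)-\alpha^k\nabla g(x^k),x-x^k\rangle+\frac{\eta_k}{2}\|x-x^k\|^2\Big\}. \tag{3.1}$$

The objective in (3.1) is continuous, and the term $\lambda\|x\|^4$ makes it coercive. A minimizer therefore exists, and any minimizer may be chosen.

Because $g$ and $h$ are quadratic, this objective differs by a constant from

$$m_k(x):=N(x)-\alpha^kg(x)+\langle x-x^k,M_k(x-x^k)\rangle, \tag{3.2}$$

where $M_k:=(\alpha^k+\eta_k/2)I_n-A^TA\succeq\alpha^kI_n$. Throughout this section,

$$d^k:=x^{k+1}-x^k,\qquad \delta_k:=\alpha^k-\alpha^{k+1}.$$

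### 3.1 Sufficient descent

**Lemma 3.1 (Sufficient descent condition)** *For any sequence $\{x^k\}$ produced by Algorithm 1, there are constants $c,K>0$ such that, for all $k$,*

$$g(x^k)\le K,\qquad\|M_k\|\le K,\qquad\delta_k\ge c\|d^k\|^2 .$$

*Proof* We have $m_k(x^{k+1})=-g(x^{k+1})\delta_k+\langle d^k,M_kd^k\rangle$. Since $x^{k+1}$ minimizes $m_k$,

$$g(x^{k+1})\,\delta_k\ge\alpha^k\|d^k\|^2-m_k(x),\qquad\forall x\in\mathbb R^n. \tag{3.3}$$

Take $x=x^k$, where $m_k$ vanishes. This gives $\delta_k\ge0$, so $\lambda\|x^k\|^2\le\alpha^k\le\alpha^0$, and a bound $K$ exists. It also gives $K\delta_k\ge\alpha^k\|d^k\|^2$. If $b\ne0$, then $F$ is positive, continuous and coercive, so $\alpha^k\ge\min F>0$ and we are done.

If $b=0$, then $N(tx)\le t^2N(x)$ for $t\in[0,1]$. With $t=K/(K+\lambda)$, we get

$$m_k(tx^k)\le\alpha^k\Big(t^2-1+\frac K\lambda(1-t)^2\Big)=-(1-t)\alpha^k .$$

Now (3.3) yields $K\delta_k\ge(1-t)\alpha^k$, while $\|d^k\|^2\le(\|x^k\|+\|x^{k+1}\|)^2\le4\alpha^k/\lambda$. ∎

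The second paragraph of the proof is not needed for infeasible AVE, where necessarily $b\neq0$.

### 3.2 Global convergence

We can now prove [9, Theorem 3.2].

**Theorem 3.1** *Let $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\lambda>0$. Every sequence $\{x^k\}$ produced by Algorithm 1 satisfies:*

(i) $\sum_{k=0}^{+\infty}\|x^{k+1}-x^k\|<+\infty$;

(ii) *$\{x^k\}$ converges to a critical point $x^*$ of (1.2), and $0\in\widehat\partial F(x^*)$.*

*Proof* By Lemma 3.1, $\{x^k\}$ is bounded and $\alpha^k$ decreases to some $\alpha\ge0$. Put $e_k=\alpha^k-\alpha$, so that $\delta_k=e_k-e_{k+1}$. We claim that, for some $C>0$ and all large $k$,

$$e_k^{3/4}\le C\sqrt{\delta_k}. \tag{3.4}$$

Otherwise there is a subsequence of indices along which $e_k>0$ and $\sqrt{\delta_k}=o(e_k^{3/4})$. Refine it so that $x^{k+1}$ converges to a point $a$ and has a fixed sign vector $\sigma\in\{-1,0,1\}^n$. On the subspace $V=\{x\mid x_i=0\text{ whenever }\sigma_i=0\}$, define

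$$\Phi(x)=\|Ax-\operatorname{diag}(\sigma)x-b\|^2+\lambda\|x\|^2+\lambda\|x\|^4-\alpha g(x).$$

For $x\in V$ near $x^{k+1}$, we have $|x|=\operatorname{diag}(\sigma)x$, and hence

$$m_k(x)=\Phi(x)-e_kg(x)+\langle x-x^k,M_k(x-x^k)\rangle .$$

The gradient of this polynomial on $V$ vanishes at the minimizer $x^{k+1}$. By Lemma 3.1, along the subsequence,

$$\nabla\Phi(x^{k+1})=2P_V\big(e_kx^{k+1}-M_kd^k\big)=O\big(e_k+\sqrt{\delta_k}\big)=o\big(e_k^{3/4}\big).$$

Also $\Phi(x^{k+1})=g(x^{k+1})e_{k+1}\to0$. Thus $\Phi(a)=0$ and $\nabla\Phi(a)=0$, and Lemma 2.1 gives $e_{k+1}\le\Phi(x^{k+1})=o(e_k)$. But then $e_k=e_{k+1}+\delta_k=o(e_k)$, which is impossible. This proves (3.4).

(i) For $y\ge z\ge0$, we have $y^4-z^4\le4y^3(y-z)$. With (3.4), this shows that

$$\delta_k\le4e_k^{3/4}\big(e_k^{1/4}-e_{k+1}^{1/4}\big)\le4C\sqrt{\delta_k}\,\big(e_k^{1/4}-e_{k+1}^{1/4}\big)$$

for large $k$. Hence, whether or not $\delta_k$ is zero,

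$$\sqrt c\,\|d^k\|\le\sqrt{\delta_k}\le4C\big(e_k^{1/4}-e_{k+1}^{1/4}\big). \tag{3.5}$$

The right-hand side telescopes, which proves (i).

(ii) By (i), $\{x^k\}$ is a Cauchy sequence. Its limit $x^*$ satisfies $F(x^*)=\alpha$ by continuity. From (3.3), we have $m_k(x)\ge-K\delta_k$ for every $x$. Using $\|M_k\|\le K$ and letting $k\to+\infty$ gives

$$f(x)+h(x)-\alpha g(x)\ge-K\|x-x^*\|^2,\qquad\forall x\in\mathbb R^n, \tag{3.6}$$

with equality at $x^*$. Expanding $h$ and $g$ at $x^*$, we obtain

$$f(x)\ge f(x^*)+\langle\alpha\nabla g(x^*)-\nabla h(x^*),x-x^*\rangle-O(\|x-x^*\|^2).$$

So $\alpha\nabla g(x^*)-\nabla h(x^*)\in\widehat\partial f(x^*)$, and $x^*$ is critical. Dividing (3.6) by $g(x)\ge1$ gives $F(x)\ge F(x^*)-K\|x-x^*\|^2$, so $0\in\widehat\partial F(x^*)\subseteq\partial F(x^*)$ as well. ∎

**Remark 3.1** *Lemmas 2.1 and 3.1 are the only auxiliary results used. Lemma 2.1 replaces the calculus of semi-algebraic functions, the KŁ theorem and its uniformized version, all of which enter the proof in [9]. Ordinary differentiation on $V$ replaces the sum and quotient rules for subdifferentials. The Robbins-Siegmund theorem and a separate analysis of cluster points are also unnecessary. In addition, the proof in [9] divides by $\alpha$, whereas the proof above includes the case $\alpha=0$.*

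### 3.3 Convergence rate of Algorithm 1

The rates in [9, Theorem 3.3] depend on an unspecified KŁ exponent. Inequality (3.4) gives explicit ones.

**Corollary 3.1** *In the setting of Theorem 3.1,*

$$F(x^k)-F(x^*)=O(k^{-2})\quad\text{and}\quad\|x^k-x^*\|=O(k^{-1/2}),$$

*with constants that may depend on the data and on the sequence.*

*Proof* If some $e_k$ is zero, so are all later ones. Otherwise, the convexity of $t\mapsto t^{-1/2}$ and (3.4) give

$$e_{k+1}^{-1/2}-e_k^{-1/2}\ge\tfrac12e_k^{-3/2}\delta_k\ge\frac1{2C^2}$$

for large $k$. In both cases $e_k=O(k^{-2})$. Summing (3.5) from $k$ onward gives $\|x^k-x^*\|=O(e_k^{1/4})$. ∎

Neither exponent can be improved in general.

**Example 3.1** Let $n=1$ and $A=b=\lambda=1$, so that (1.1) is infeasible. Take $\eta_k=L=2$ and $x^0>0$, and write $t_k=x^k$. Up to a constant, the objective in (3.1) is $N(x)-2\alpha^kt_kx$. Here $N(x)=1+x^2+x^4$ for $x\ge0$, and $N(x)>1$ for $x<0$. By induction, $t_k>0$ and

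$$t_{k+1}+2t_{k+1}^3=\alpha^kt_k,\qquad\alpha^k=1+\frac{t_k^4}{1+t_k^2}.$$

The limit $t$ given by Theorem 3.1 satisfies $2t^3=t^5/(1+t^2)$, so $t=0$. The recursion shows first that $t_k/t_{k+1}\to1$, and then that $t_k^2/t_{k+1}^2=1+4t_k^2+o(t_k^2)$. Thus $t_{k+1}^{-2}-t_k^{-2}\to4$, and

$$|x^k-x^*|\sim\frac1{2\sqrt k},\qquad F(x^k)-F(x^*)\sim\frac1{16k^2}.$$

## 4 Conclusion

We have given a self-contained proof of Chen and Han's global convergence theorem for PGM with exact subproblem solutions, applied to (1.2). It consists of a descent estimate, a gradient inequality for a quadratic plus $\lambda\|x\|^4$, and a telescoping sum, and it needs no semi-algebraic geometry or subdifferential calculus. The same estimates determine the worst-case convergence exponents of the method.
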